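\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\tv}{\mathrm{d}_{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\emp}{\mathfrak{e}_n}
\DeclareMathOperator{\Var}{Var}

\title[Stability rates of posterior distributions]{On the best possible stability rate of posterior distributions under nonatomic priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62G20}
\keywords{Bayesian well-posedness, Bayesian consistency, total variation, series test, Gaussian mixtures, exponential models}

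\begin{document}

\begin{abstract}
For dominated and identifiable models with i.i.d.\ observations, we determine how fast the expected total variation distance between the posteriors of two independent samples can vanish. A nonincreasing sequence $a_n\ge 1/n$ is a possible rate on a set of positive prior mass, for some model and some nonatomic prior, if and only if $\sum_n a_n/(n\log\log\log n)=+\infty$. Each such rate is attained by Gaussian mixtures, uniformly on the support of a suitable prior. We give applications to exponential models and to proofs of consistency based on continuity in the data.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

We study how much a posterior distribution changes when the sample is replaced by an independent one with the same law. Dolera and Mainini \cite{DM} gave conditions under which the posterior is a uniformly continuous function of the data in total variation. In \cite[Section 3.5]{DM} they proposed to derive Bayesian consistency, with rates, from such estimates. Our aim is to find the limits that every estimate of this kind must obey, whatever its constant and its modulus of continuity.

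For a fixed sample size, upper bounds on the sensitivity of the posterior are given in \cite{St,Sp,DM,DM2}, and lower bounds in terms of the evidence in \cite{CL}. The proposal of \cite{DM} has been carried out in \cite{DFM,DFG} with a Wasserstein distance in place of total variation. As for total variation itself, the Bernstein--von Mises theorem \cite[Chapter 10]{V} shows that two independent posteriors stay apart in smooth parametric models with a positive continuous prior density. Asymptotic normality also holds for some singular priors that are locally close to uniform \cite{FP,H}. The quantity we consider was used in \cite{KKMV} to define TV indistinguishable learning rules, and the overlap of credible sets from independent samples is studied in \cite{HM}. To our knowledge, its possible rates under arbitrary priors have not been determined.

Let $\pi$ be a prior on $(\Theta,\T)$ and let $\{\nu_\theta\}_{\theta\in\Theta}$ be a statistical model on $\X$. Our standing assumptions are the following:
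\begin{itemize}
\item $\X$ is a separable metric space and $\Theta$ is Polish, both with their Borel $\sigma$-algebras;
\item $\nu_\theta$ has a jointly measurable density $f(x\,|\,\theta)$ with respect to a $\sigma$-finite measure $\lambda$;
\item the model is \emph{identifiable}, that is, $\theta\mapsto\nu_\theta$ is injective.
\end{itemize}
For $x\in\X^n$ put $f_\theta(x):=\prod_{i=1}^n f(x_i\,|\,\theta)$ and $\rho_n(x):=\int_\Theta f_\theta(x)\,\pi(\ud\theta)$. The posterior is $\pi_n(\ud\tau\,|\,x)=f_\tau(x)\pi(\ud\tau)/\rho_n(x)$ if $0<\rho_n(x)<+\infty$, and we set it equal to $\pi$ otherwise. Under $\E_\theta$, let $\xi$ and $\xi'$ be independent samples with law $\nu_\theta^{\otimes n}$. We define
\[
\Delta_n(\theta):=\E_\theta\,\tv\big(\pi_n(\cdot\,|\,\xi),\pi_n(\cdot\,|\,\xi')\big),
\]
where $\tv(\mu_1,\mu_2):=\sup_B|\mu_1(B)-\mu_2(B)|$.

The link with continuity in the data is as follows. The method of \cite{DM} uses the kernel
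\[
\pi_n^*(\ud\tau\,|\,\mu)\ \propto\ \exp\Big\{n\int_\X\log f(y\,|\,\tau)\,\mu(\ud y)\Big\}\,\pi(\ud\tau),
\]
which is the posterior when $\mu$ is the empirical measure $\emp$ of $\xi$. We call $\pi_n^*(\cdot\,|\,\nu_\theta)$, when it is defined, the \emph{ideal posterior}. The method first shows that the ideal posterior approaches $\delta_\theta$, and then uses continuity in $\mu$ to bound
\[
\Gamma_n(\theta):=\E_\theta\,\tv\big(\pi_n(\cdot\,|\,\xi),\pi_n^*(\cdot\,|\,\nu_\theta)\big).
\]
The triangle inequality gives
\begin{equation}\label{eq:DG}
\Delta_n(\theta)\le 2\,\Gamma_n(\theta),
\end{equation}
and the same holds with any nonrandom probability measure in place of the ideal posterior.

At an atom of $\pi$, Doob's theorem yields $\Delta_n(\theta)\to0$. Our main result, Theorem \ref{thm:main}, concerns the other parameters and characterizes the possible rates by a series test. For example, the rate $(\log n)^{-1-\delta}$ with $\delta>0$ fails at almost every non-atom, in every model and for every prior. On the other hand, Gaussian mixtures admit a nonatomic prior for which $\Gamma_n=O(1/\log n)$ uniformly on its support. In Section \ref{sect:examples} we also show that $\Delta_n$ fails to vanish at almost every non-atom in the exponential models of \cite{DM}, and that the series test changes when $\Delta_n$ is averaged over the prior.

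\section{Dependence on data in large samples}\label{sect:main}

By a \emph{rate} we mean a nonincreasing sequence $a=(a_n)_{n\ge1}$ with $1/n\le a_n\le1$. We put
\[
S(a):=\sum_{n\ge16}\frac{a_n}{n\log\log\log n}.
\]
The \emph{Gaussian mixture model} has $\X=\R$, $\Theta=\mathcal P(\R)$ with the weak topology, and $f(x\,|\,\theta)=\int\varphi(x-t)\,\theta(\ud t)$, where $\varphi$ is the standard normal density.

\begin{theorem}\label{thm:main}
Let $a$ be a rate.
\begin{enumerate}
\item[(i)] If $S(a)<+\infty$, then for every model and prior as in Section \ref{sect:intro},
\[
\limsup_{n\to\infty}\frac{\Delta_n(\theta)}{a_n}=+\infty\qquad\text{for $\pi$-a.e.\ $\theta$ such that }\pi(\{\theta\})=0.
\]
\item[(ii)] If $S(a)=+\infty$, then the Gaussian mixture model admits a nonatomic prior $\pi$, with compact support in $\mathcal P(\R)$, such that
\[
\Delta_n(\theta)\le2\,\Gamma_n(\theta)\le Ca_n\qquad\text{for all $n\ge1$ and all }\theta\in\operatorname{supp}\pi,
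\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:scale}
If $a_n=\big(\log n\,\log\log n\,(\log\log\log n)^\delta\big)^{-1}$ for large $n$, then (ii) applies for $\delta=0$ and (i) applies for every $\delta>0$. Part (i) resembles Le Cam's theorem that superefficiency occurs only on null sets \cite{LC}, but it needs no smoothness or dimension assumption.
\end{remark}

We prove (i) here and (ii) in Section \ref{sect:mixtures}. The idea for (i) is that stability at one sample size forces a wide Hellinger annulus around a typical $\theta$ to carry almost no prior mass. If $S(a)<+\infty$, these annuli cover all small radii, and this can happen at only countably many points.

Let $h(\theta,\tau)^2:=1-\int\sqrt{f(x\,|\,\theta)f(x\,|\,\tau)}\,\lambda(\ud x)$. Then $h$ is a jointly measurable metric on $\Theta$, and it is separable because $L^2(\lambda)$ is. With $h=h(\theta,\tau)$, Le Cam's inequalities \cite[Section 2.4]{T} give
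\begin{equation}\label{eq:hell}
1-e^{-nh^2}\le\tv(\nu_\theta^{\otimes n},\nu_\tau^{\otimes n})\le\sqrt{2n}\,h,
\qquad
\int\min\{f_\theta,f_\tau\}\,\ud\lambda^{\otimes n}\ge\tfrac12(1-h^2)^{2n}.
\end{equation}
Moreover, if $\mu$ is a probability measure, $g\ge0$ and $z:=\int g\,\ud\mu\in(0,+\infty)$, then
\begin{equation}\label{eq:reweight}
\tv(g\mu/z,\mu)\le\tfrac12|1-z|+\tfrac12\int|g-1|\,\ud\mu\le\int|g-1|\,\ud\mu .
\end{equation}

We work with the mean posterior $Q_n(\theta,B):=\E_\theta\,\pi_n(B\,|\,\xi)$. It is classical that this kernel is reversible with respect to $\pi$ (see \cite{Ea}), and in particular $\pi$ is invariant. We have $Q_n(\theta,\cdot)\ll\pi$ and, by convexity,
\begin{equation}\label{eq:mean}
\E_\theta\,\tv\big(\pi_n(\cdot\,|\,\xi),Q_n(\theta,\cdot)\big)\le\Delta_n(\theta).
\end{equation}
For $\pi$-a.e.\ $\theta$ we have $0<\rho_n(\xi)<+\infty$ almost surely for every $n$, and then
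\begin{equation}\label{eq:k}
Q_n(\theta,\ud\tau)=k_n(\theta,\tau)\,\pi(\ud\tau),\qquad
k_n(\theta,\tau):=\int_{\{0<\rho_n<+\infty\}}\frac{f_\theta f_\tau}{\rho_n}\,\ud\lambda^{\otimes n}.
\end{equation}
Finally, we use Doob's theorem (\cite{D}, \cite[Chapter 6]{GV}) in the following form: for every $A\in\T$,
\begin{equation}\label{eq:doob}
Q_n(\theta,A)\to1\qquad\text{for $\pi$-a.e.\ }\theta\in A .
\end{equation}
Indeed, by identifiability, the law of large numbers on a countable generating algebra and the Lusin--Souslin theorem, the parameter is almost surely a measurable function of the infinite sample. Martingale convergence then gives \eqref{eq:doob}.

\begin{lemma}\label{lem:dual}
For all $G,H\in\T$,
\begin{equation}\label{eq:dual}
\int_H\int_G\tv(\nu_\theta^{\otimes n},\nu_\tau^{\otimes n})\,Q_n(\theta,\ud\tau)\,\pi(\ud\theta)\le\int_H\Delta_n\,\ud\pi+\int_G\Delta_n\,\ud\pi .
\end{equation}
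Moreover, if $h(\theta,\tau)\le R/\sqrt n$ and $R^2\le n/2$, then
\begin{equation}\label{eq:overlap}
\tv\big(Q_n(\theta,\cdot),Q_n(\tau,\cdot)\big)\le2e^{4R^2}\big(\Delta_n(\theta)+\Delta_n(\tau)\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $k=k_n(\theta,\tau)$ is symmetric and $\pi\otimes\pi$-a.e.\ finite. For $\pi$-a.e.\ $\theta$, inequality \eqref{eq:mean} reads
\[
\frac12\int_\Theta\int_{\{0<\rho_n<+\infty\}}\Big|\frac{f_\theta f_\tau}{\rho_n}-kf_\theta\Big|\,\ud\lambda^{\otimes n}\,\pi(\ud\tau)\le\Delta_n(\theta).
\]
We obtain \eqref{eq:dual} by integrating
\[
k\,|f_\theta-f_\tau|\le\Big|\frac{f_\theta f_\tau}{\rho_n}-kf_\theta\Big|+\Big|\frac{f_\theta f_\tau}{\rho_n}-kf_\tau\Big|
\]
in $x$, $\tau\in G$ and $\theta\in H$, and exchanging the roles of $\theta$ and $\tau$ in the last term.

For every $x$, the left-hand side of \eqref{eq:overlap} is at most
\[
\tv\big(\pi_n(\cdot\,|\,x),Q_n(\theta,\cdot)\big)+\tv\big(\pi_n(\cdot\,|\,x),Q_n(\tau,\cdot)\big).
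\]
We integrate this bound against $\min\{f_\theta,f_\tau\}$ and use \eqref{eq:mean}. The integral of $\min\{f_\theta,f_\tau\}$ is at least $\frac12e^{-4R^2}$, by \eqref{eq:hell} and the inequality $1-u\ge e^{-2u}$ on $[0,\frac12]$. This proves \eqref{eq:overlap}.
\end{proof}

Given $A\in\T$, write $A(\theta,r):=\{\tau\in A: h(\theta,\tau)<r\}$. We say that $\theta\in A$ is \emph{$n$-centered} (relative to $A$) if
\[
Q_n\big(\theta,A(\theta,1/\sqrt n)\big)\ge\tfrac12 .
\]
Taking $G=H=A$ in \eqref{eq:dual} and using \eqref{eq:hell}, we get for every $\delta>0$
\begin{equation}\label{eq:off}
\int_AQ_n\big(\theta,A\setminus A(\theta,\delta/\sqrt n)\big)\,\pi(\ud\theta)\le\frac{2}{1-e^{-\delta^2}}\int_A\Delta_n\,\ud\pi .
\end{equation}
For $\delta=1$ the constant is less than $4$.

\begin{lemma}\label{lem:annulus}
Let $A\in\T$. Call a triple $(n,R,\varepsilon)$ admissible if $R\ge2$, $R^2\le n/2$, $16e^{4R^2}\varepsilon\le1$ and $\Delta_n\le\varepsilon$ on $A$.
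\begin{enumerate}
\item[(a)] If $(n,R,\varepsilon)$ is admissible and $\theta\in A$ is $n$-centered, then $\pi(A(\theta,1/\sqrt n))>0$ and
\[
\pi\big(A(\theta,R/\sqrt n)\setminus A(\theta,2/\sqrt n)\big)\le16\,\varepsilon\,\pi\big(A(\theta,1/\sqrt n)\big).
\]
\item[(b)] Let $n_j$ be strictly increasing integers and $R_j:=6\sqrt{n_j/n_{j-1}}$. If $(n_j,R_j,\varepsilon_j)$ is admissible for all large $j$, then at most countably many points of $A$ are $n_j$-centered for all large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G:=A(\theta,1/\sqrt n)$ and let $H$ be the annulus in the statement. Since $Q_n(\theta,G)\ge\frac12$, we have $\pi(G)>0$. For $\tau\in H$, \eqref{eq:overlap} gives $Q_n(\tau,G)\ge\frac12-4e^{4R^2}\varepsilon\ge\frac14$. For $\tau\in H$ and $\sigma\in G$ we have $h(\tau,\sigma)\ge1/\sqrt n$, so that $\tv(\nu_\tau^{\otimes n},\nu_\sigma^{\otimes n})\ge\frac12$. Hence \eqref{eq:dual} yields
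\[
\tfrac18\pi(H)\le\varepsilon\,\pi(H)+\varepsilon\,\pi(G),
\]
and the claim follows from $\varepsilon<\frac1{16}$.

(b) Let $\theta$ be $n_j$-centered for all large $j$. For small $r$, choose $j$ with $2/\sqrt{n_j}\le r<2/\sqrt{n_{j-1}}$. Then $3r<R_j/\sqrt{n_j}$, and (a) implies
\begin{equation}\label{eq:three}
\pi(A(\theta,3r))<2\,\pi(A(\theta,r)).
\end{equation}
Thus $\theta$ belongs, for some integer $l$, to the set $A_l$ of points of $A$ satisfying \eqref{eq:three} for all $0<r\le1/l$. Suppose that $\theta,\tau\in A_l$ are distinct and $r:=h(\theta,\tau)/2\le1/l$. By symmetry we may assume $\pi(A(\theta,r))\le\pi(A(\tau,r))$. These two balls are disjoint and contained in $A(\theta,3r)$, which contradicts \eqref{eq:three}. So distinct points of $A_l$ are more than $2/l$ apart, and $A_l$ is countable by separability.
\end{proof}

Both parts of Theorem \ref{thm:main} use the same condensation of the series. For $\gamma>0$ let
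\begin{equation}\label{eq:m}
M_j:=\big\lceil(\log(j+2))^\gamma\big\rceil\ge2\quad(j\ge1),\qquad m_0:=1,\qquad m_j:=M_1\cdots M_j .
\end{equation}
Then $\log M_j\sim\gamma\log\log j$, and $\log\log\log n\sim\log\log j$ uniformly for $m_{j-1}<n\le m_j$. The sum of $1/(n\log\log\log n)$ over this block therefore tends to $\gamma$. Since a rate is monotone,
\begin{equation}\label{eq:cond}
S(a)<+\infty\quad\Longleftrightarrow\quad\sum_ja_{m_j}<+\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If the claim fails, there is a constant $C$ such that the set $A$ of non-atoms $\theta$ with $\Delta_n(\theta)\le Ca_n$ for all $n$ has positive prior mass. Take $\gamma=\frac12$ in \eqref{eq:m} and put $\varepsilon_j:=Ca_{m_j}$. By \eqref{eq:cond} the sequence $\varepsilon_j$ is summable. Being monotone, it is $O(1/j)$. Since $R_j^2:=36M_j=O(\sqrt{\log j})$, the triple $(m_j,R_j,\varepsilon_j)$ is admissible for all large $j$.

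Summing \eqref{eq:off} with $\delta=1$ over $n=m_j$, we find that $Q_{m_j}(\theta,A\setminus A(\theta,1/\sqrt{m_j}))\to0$ for $\pi$-a.e.\ $\theta\in A$. Together with \eqref{eq:doob}, this shows that $\pi$-a.e.\ $\theta\in A$ is $m_j$-centered for all large $j$. By Lemma \ref{lem:annulus}(b) there are only countably many such points. As $A$ contains no atoms, $\pi(A)=0$, a contradiction.
\end{proof}

\section{Examples and applications}\label{sect:examples}

\subsection{Gaussian mixture models}\label{sect:mixtures}

We now construct the prior of Theorem \ref{thm:main}(ii). The parameter is a sequence of independent bits. The likely value of a bit produces a rare signal, which the unlikely value almost suppresses. If the likely value is true, the signal arrives at a random time, but it barely changes the posterior. If the unlikely value is true, the posterior changes completely. However, it is driven by the absence of the signal, so that its motion is almost deterministic.

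\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $\gamma=2$ in \eqref{eq:m} and define
\[
p_j:=\tfrac12a_{m_{2j}},\qquad q_j:=1/m_j,\qquad\eta_j:=j^{-4},\qquad J:=\{j\ge2:\ p_j\ge j^{-2}\}.
\]
By \eqref{eq:cond} and monotonicity $\sum_jp_j=+\infty$, and hence $\sum_{j\in J}p_j=+\infty$. From now on all coordinates are indexed by $J$. Note that $p_j\le\frac12$, $q_j\le\frac14$ and $\eta_j\le\frac1{16}$. Choose positive numbers $t_j$ growing so fast that
\begin{equation}\label{eq:t}
t_j\ge2\sum_{l<j}t_l,\qquad W_j\,e^{-t_j^2/32}\le2^{-j-4}m_{j+1}^{-2},\qquad\text{where }W_j:=\prod_{l\le j}\frac{2}{\sqrt{\eta_lq_l}} .
\end{equation}
For a finitely supported $b\in\{0,1\}^J$ write $t\cdot b:=\sum_jt_jb_j$. If $j$ is the largest index at which $b$ and $b'$ differ, then
\begin{equation}\label{eq:sep}
|t\cdot b-t\cdot b'|\ge t_j/2 .
\end{equation}

Given $\omega\in\{0,1\}^J$, let $B=(B_j)$ have independent Bernoulli coordinates, with success probability $q_j$ if $\omega_j=0$ and $\eta_jq_j$ if $\omega_j=1$. Almost surely $B$ is finitely supported. Let $P_\omega$ be its probability mass function and $\theta_\omega$ the law of $t\cdot B$. An observation from $\nu_{\theta_\omega}$ is $X=Z+t\cdot B$, with $Z$ standard normal and independent of $B$. The map $\omega\mapsto\theta_\omega$ is injective by \eqref{eq:sep}, and continuous because $\sum_jq_j<+\infty$.

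Let $\pi$ be the law of $\theta_\omega$ when the $\omega_j$ are independent Bernoulli variables with parameters $p_j$. Its support is the compact set of all the $\theta_\omega$. It has no atoms, since $\prod_j(1-p_j)=0$. We identify $\theta_\omega$ with $\omega$.

Fix the true value $\omega$ and the sample size $n$, and let $k$ be the integer with $m_k\le n<m_{k+1}$. Since $a_n\ge1/n$, we may assume that $k$ exceeds an absolute constant. Below, $C$ denotes absolute constants and expectations are taken under $\omega$. Observe that
\begin{equation}\label{eq:pa}
p_j\le a_n\qquad\text{whenever }j>k/2 .
\end{equation}

\smallskip
\emph{Step 1: reduction to a product model.} Superscripts $-$ and $+$ denote the coordinates $j<k$ and $j\ge k$, respectively. Let $Y:=Z+t\cdot B^-$, and let $g(\cdot\,|\,\sigma)$ be the density of $(Y,B^+)$ under a parameter $\sigma$. In the sum
\[
f(X\,|\,\sigma)=\sum_bP_\sigma(b)\,\varphi(Z+u_b),\qquad u_b:=t\cdot B-t\cdot b,
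\]
the terms with $b^+=B^+$ add up to $g(Y,B^+\,|\,\sigma)$. In particular
\[
P_\sigma(B)\varphi(Z)\le g(Y,B^+\,|\,\sigma)\le f(X\,|\,\sigma)\le1 .
\]
Since $-\E\log P_\sigma(B)\le\sum_jq_j(2-\log(\eta_jq_j))<+\infty$, both log-likelihoods have expectations bounded uniformly in $\sigma$. Thus the ideal posterior is well defined in both models.

If $b^+\ne B^+$, let $j(b)\ge k$ be the largest index at which $b$ and $B$ differ. Then $P_\sigma(b)/P_\sigma(B)\le\prod_{l\le j(b)}(\eta_lq_l)^{-1}$. From $\log(1+y)\le\sqrt y$ and the subadditivity of the square root we get, for every $\sigma$,
\[
0\le\log\frac{f(X\,|\,\sigma)}{g(Y,B^+\,|\,\sigma)}\le V:=\sum_{b:\,b^+\ne B^+}\sqrt{\frac{\varphi(Z+u_b)}{\varphi(Z)}}\ \prod_{l\le j(b)}\frac1{\sqrt{\eta_lq_l}} .
\]
For fixed $u$ we have $\E\sqrt{\varphi(Z+u)/\varphi(Z)}=e^{-u^2/8}$. Conditioning on $B$ and using \eqref{eq:t} and \eqref{eq:sep}, we obtain
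\[
\E V\le\sum_{j\ge k}W_je^{-t_j^2/32}\le m_{k+1}^{-2}\le n^{-2}.
\]
By \eqref{eq:reweight}, adding to a log-likelihood a function with values in $[-v,0]$ changes the posterior by at most $v$ in total variation. Hence, if we observe $n$ copies of $(Y,B^+)$ instead of $X$, the posterior changes by at most $n\E V\le1/n$ in mean, and so does the ideal posterior.

It suffices, therefore, to bound $\Gamma_n$ in the model $g$. In that model both the posterior and the ideal posterior are product measures, with one factor for $\sigma^-$ and one for each $\sigma_j$, $j\ge k$. The distance between two product measures is at most the sum of the distances between their factors.

\smallskip
\emph{Step 2: the coordinates $j\ge k$.} Let $N_j$ be the number of observations with $B_j=1$, and put
\[
\beta_j:=\log\frac{1-\eta_jq_j}{1-q_j}\in(0,2q_j],\qquad\ell_j:=\beta_j-\log\eta_j\le5\log j,
\]
\[
O_j(s):=\frac{p_j}{1-p_j}\,e^{n\beta_j-s\ell_j},\qquad F_j(s):=\frac{O_j(s)}{1+O_j(s)} .
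\]
The event $\{\sigma_j=1\}$ has posterior probability $F_j(N_j)$ and ideal posterior probability $F_j(\E N_j)$. We must bound $e_j:=\E|F_j(N_j)-F_j(\E N_j)|$. Since $|F_j'|\le\ell_jF_j(0)$ on $[0,+\infty)$,
\begin{equation}\label{eq:ej}
e_j\le2\,\ell_j\,F_j(0)\,\E N_j .
\end{equation}
There are three cases.
\begin{itemize}
\item If $j\ge k+2$, then $\E N_j\le nq_j\le2^{k+2-j}/M_j\le1$, and so $F_j(0)\le2e^2p_j$. As $\ell_j\le CM_j$, \eqref{eq:ej} gives $e_j\le C\,2^{k-j}p_j$.
\item If $j\in\{k,k+1\}$ and $\omega_j=1$, then $\E N_j\le M_{k+1}j^{-4}$. Now \eqref{eq:ej} gives $e_j\le Cj^{-4}(\log j)^3\le Cp_j$, because $j\in J$.
\item If $j\in\{k,k+1\}$ and $\omega_j=0$, then the likelihood ratio $e^{n\beta_j-N_j\ell_j}$ has mean one. By Jensen's inequality $O_j(\E N_j)\le\E O_j(N_j)\le2p_j$, whence $e_j\le4p_j$.
\end{itemize}
By \eqref{eq:pa} we conclude that $\sum_{j\ge k}e_j\le Ca_n$.

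\smallskip
\emph{Step 3: the coordinates $j<k$.} We show that both factors for $\sigma^-$ are close to $\delta_{\omega^-}$. Let $\sigma^-\ne\omega^-$, let $i$ be the smallest index at which they differ, and let $\alpha$ be the Hellinger affinity between the two corresponding laws of $Y$.

Consider the event that the distance from $Y$ to the set $\{t\cdot b^-:b_i=1\}$ is less than $t_i/4$. By \eqref{eq:sep} it coincides with $\{B_i=1\}$ when $|Z|<t_i/4$, and by \eqref{eq:t}
\[
\Prob(|Z|\ge t_i/4)\le2e^{-t_i^2/32}\le q_i/16 .
\]
Its probability is thus at least $15q_i/16$ under one of the two laws and at most $q_i/8$ under the other. It follows that
\[
1-\alpha\ge\tfrac12\Big(\sqrt{15q_i/16}-\sqrt{q_i/8}\Big)^2\ge q_i/8 .
\]

Let $r$ be the prior odds of $\sigma^-$ against $\omega^-$, and $\Lambda$ the corresponding log-likelihood ratio of the $n$ copies of $Y$. We use the square root bound familiar from \cite{W}. The posterior probability of $\sigma^-$ is at most $\min\{1,re^\Lambda\}\le\sqrt r\,e^{\Lambda/2}$, and its ideal posterior probability is at most $\sqrt r\,e^{\E\Lambda/2}$. Moreover,
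\[
e^{\E\Lambda/2}\le\E e^{\Lambda/2}=\alpha^n\le e^{-n/(8m_i)} .
\]
The sum of $\sqrt r$ over all $\sigma^-$ with a given $i$ is at most $\prod_{i\le j<k}2p_j^{-1/2}\le(2k)^{k-i}$. Therefore the expected distance between the two factors is at most
\begin{equation}\label{eq:low}
2\sum_{i\in J,\ i<k}(2k)^{k-i}e^{-n/(8m_i)} .
\end{equation}

Now $n/m_i\ge2^{k-i-1}M_k\ge(k-i)(\log k)^2$. For large $k$, the $i$-th term of the sum is thus at most $e^{-n/(16m_i)}$. If $i>k/2$, this is at most $k^{-3}\le p_i/k\le a_n/k$, by the definition of $J$ and \eqref{eq:pa}. If $i\le k/2$, then $m_i^2\le m_{2i}\le n$, and the term is at most $e^{-\sqrt n/16}$. Since $k\le\log_2n$ and $a_n\ge1/n$, the quantity \eqref{eq:low} is at most $Ca_n$.

The three steps give $\Gamma_n(\theta_\omega)\le Ca_n$, and \eqref{eq:DG} completes the proof.
\end{proof}

\subsection{Exponential models}\label{sect:exp}

We consider the two exponential models treated in \cite{DM}.
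\begin{itemize}
\item[(E1)] $f(x\,|\,\theta)=e^{\theta\cdot\mathbf t(x)-M(\theta)}$, where the natural parameter space $\Theta\subseteq\R^d$ is open and nonempty, and $\lambda\circ\mathbf t^{-1}$ is not concentrated on a hyperplane.
\item[(E2)] $f(x\,|\,\theta)=e^{\theta(x)}/\int_0^Te^{\theta(y)}\ud y$ on $[0,T]$, where $\Theta=\{\theta\in C([0,T]):\theta(0)=0\}$ carries the uniform norm. The normalization makes the model identifiable, and the Wiener measure is an admissible prior.
\end{itemize}
The construction of Section \ref{sect:mixtures} has no counterpart in these models.

\begin{theorem}\label{thm:exp}
There is an absolute constant $c>0$ such that, in the models {\rm(E1)} and {\rm(E2)} and for every prior $\pi$,
\[
\limsup_{n\to\infty}\Delta_n(\theta)\ge c\qquad\text{for $\pi$-a.e.\ $\theta$ such that }\pi(\{\theta\})=0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: likelihood ratios fluctuate.} Fix $\theta$. For $\sigma,\tau\in\Theta$ let $Y:=\log f(\xi_1\,|\,\sigma)-\log f(\xi_1\,|\,\tau)$, and let $Y'$ be an independent copy. There is a norm ball $U$ centered at $\theta$ such that, for all $\sigma,\tau,\vartheta\in U$,
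\[
\Var_\vartheta Y\le2\Var_\theta Y,\qquad\E_\theta(Y-Y')^4\le2\Var_\theta Y .
\]
In (E1) this holds because $\mathbf t$ has moments of all orders and its covariance matrix is positive definite and continuous in the parameter \cite{B}. In (E2) the radius $\frac18$ suffices, since then $f(\cdot\,|\,\vartheta)\le2f(\cdot\,|\,\theta)$ and $|Y-Y'|\le1$.

Along the segment $\vartheta_s=\tau+s(\sigma-\tau)$, the derivative of $\sqrt{f(\cdot\,|\,\vartheta_s)}$ has squared $L^2(\lambda)$ norm $\frac14\Var_{\vartheta_s}Y$. Hence $h(\sigma,\tau)^2\le\frac14\Var_\theta Y$. From $1-\cos u\ge u^2/2-u^4/24$ we deduce
\begin{equation}\label{eq:char}
|\E_\theta e^{\mathrm iY}|^2=\E_\theta\cos(Y-Y')\le1-\tfrac12\Var_\theta Y\le1-h(\sigma,\tau)^2\qquad\text{for }\sigma,\tau\in U .
\end{equation}

\smallskip
\emph{Step 2: a stable posterior cannot charge two distant sets.} Let $\theta$ be such that $0<\rho_n(\xi)<+\infty$ almost surely. We claim that, if $G,F\subseteq U$ are Borel sets at $h$-distance at least $1/\sqrt n$, then
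\begin{equation}\label{eq:two}
\min\{Q_n(\theta,G),Q_n(\theta,F)\}\le48\,\Delta_n(\theta).
\end{equation}
Discarding a $\pi$-null set of $\sigma$, we can define the positive random variables $u_\sigma:=f_\sigma(\xi)/(\rho_n(\xi)k_n(\theta,\sigma))$. Put $v(\sigma):=\E_\theta|u_\sigma-1|$. By \eqref{eq:mean} and \eqref{eq:k}, $\int v(\sigma)\,Q_n(\theta,\ud\sigma)\le2\Delta_n(\theta)$.

For $\sigma\in G$ and $\tau\in F$, the variable $\log(u_\sigma/u_\tau)$ is a constant plus a sum of $n$ independent copies of $Y$. So \eqref{eq:char} gives $|\E_\theta e^{\mathrm i\log(u_\sigma/u_\tau)}|\le e^{-1/2}$. Since $|e^{\mathrm i\log u}-1|\le4|u-1|$ for all $u>0$,
\[
\tfrac13\le1-e^{-1/2}\le\E_\theta\big|e^{\mathrm i\log u_\sigma}-e^{\mathrm i\log u_\tau}\big|\le4v(\sigma)+4v(\tau).
\]
Thus $v\ge\frac1{24}$ on all of $G$ or on all of $F$, and \eqref{eq:two} follows from Markov's inequality.

\smallskip
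\emph{Step 3: choice of the parameters.} We take $c:=e^{-576}/16$, with no attempt at optimization. If the theorem fails, there is an $N$ such that the set $A$ of non-atoms with $\Delta_n\le c$ for all $n\ge N$ has positive mass. The triples $(4^j,12,c)$ are admissible for large $j$.

Apply \eqref{eq:doob} to $A$, to a countable base of $\Theta$ and to a countable base of $h$-balls. For $\pi$-a.e.\ $\theta\in A$, with $U$ the ball of Step 1, we get $Q_n(\theta,A\cap U)\to1$ and $\int h(\theta,\tau)\,Q_n(\theta,\ud\tau)\to0$. Then \eqref{eq:reweight}, with $g(\tau)=f(\xi_{n+1}\,|\,\tau)/f(\xi_{n+1}\,|\,\theta)$, yields
\begin{equation}\label{eq:slow}
\tv\big(Q_{n+1}(\theta,\cdot),Q_n(\theta,\cdot)\big)\le2\int\tv(\nu_\theta,\nu_\tau)\,Q_n(\theta,\ud\tau)\to0 .
\end{equation}
By \eqref{eq:off} and Fatou's lemma,
\[
\int_A\liminf_{j\to\infty}Q_{4^j}\big(\theta,A\setminus A(\theta,2^{-j})\big)\,\pi(\ud\theta)\le4c\,\pi(A)<\tfrac14\pi(A).
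\]
So there is a set $A'\subseteq A$ of positive mass whose points satisfy \eqref{eq:two} and all the above limit relations, and are $4^j$-centered for infinitely many $j$.

\smallskip
\emph{Step 4: centering propagates backwards.} Fix $\theta\in A'$. We show that, for all large $j$, if $\theta$ is $4^j$-centered then it is $4^{j-1}$-centered. Put $r:=2^{-j}$ and split $A$ into
\[
G:=A(\theta,2r),\qquad H:=A(\theta,4r)\setminus G,\qquad F:=A\setminus A(\theta,4r).
\]
Let $4^{j-1}\le n\le4^j$. By Lemma \ref{lem:annulus}(a), $\pi(A(\theta,r))>0$ and $\pi(H)\le16c\,\pi(A(\theta,r))$. Since $\pi$ is invariant for $Q_n$, some $\sigma\in A(\theta,r)$ satisfies $Q_n(\sigma,H)\le16c$. Then \eqref{eq:overlap} with $R=1$ gives
\[
Q_n(\theta,H)\le16c+4e^4c\le\tfrac1{10}.
\]
The sets $G$ and $F$ are at distance at least $2r\ge1/\sqrt n$. For large $j$, \eqref{eq:two} gives
\[
\min\{Q_n(\theta,G),Q_n(\theta,F)\}\le48c+Q_n(\theta,\Theta\setminus U)\le\tfrac1{10},
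\]
and also $Q_n(\theta,\Theta\setminus A)\le\frac1{10}$. Consequently, for each $n$ in our range, $Q_n(\theta,G)$ is either at most $\frac1{10}$ or at least $\frac7{10}$. The second alternative holds at $n=4^j$. By \eqref{eq:slow}, for large $j$ the same alternative holds at consecutive values of $n$. Hence $Q_{4^{j-1}}(\theta,G)\ge\frac7{10}$, and $\theta$ is $4^{j-1}$-centered.

It follows that every point of $A'$ is $4^j$-centered for all large $j$. By Lemma \ref{lem:annulus}(b) the set $A'$ is countable. As it contains no atoms, this contradicts $\pi(A')>0$.
\end{proof}

\subsection{Rates in prior mean}\label{sect:average}

If $\Delta_n$ is only required to be small on average over the prior, the triple logarithm disappears from the test.

\begin{proposition}\label{prop:average}
For every model and prior as in Section \ref{sect:intro}, we have $\sum_n\Delta_n(\theta)/n=+\infty$ for $\pi$-a.e.\ non-atom $\theta$. Moreover, given a rate $a$, there exist such a model and a nonatomic prior with $\int\Delta_n\,\ud\pi=O(a_n)$ if and only if $\sum_na_n/n=+\infty$.
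\end{proposition}

\begin{proof}
Fix $C$ and let $A$ be the set of non-atoms with $\sum_n\Delta_n/n\le C$. We show that $\pi(A)=0$. Choose $n_j\in[2^j,2^{j+1})$ minimizing $\int_A\Delta_n\,\ud\pi$, so that $\sum_j\int_A\Delta_{n_j}\,\ud\pi<+\infty$, and put $r_j:=2^{-j/2}/16$. By \eqref{eq:doob} and \eqref{eq:off} with $\delta=\frac1{16}$, almost every point of $A$ belongs to one of the sets
\[
A_l:=\big\{\theta\in A:\ Q_{n_j}(\theta,A(\theta,r_j))>\tfrac34\ \text{ for all }j\ge l\big\}.
\]
Suppose that $\theta,\tau\in A_l$ and $0<h(\theta,\tau)<2r_l$. Choose $j>l$ with $2r_j\le h(\theta,\tau)<2r_{j-1}$. The balls $A(\theta,r_j)$ and $A(\tau,r_j)$ are disjoint, and therefore
\[
\tfrac12<\tv\big(Q_{n_j}(\theta,\cdot),Q_{n_j}(\tau,\cdot)\big)\le\tv(\nu_\theta^{\otimes n_j},\nu_\tau^{\otimes n_j})\le\sqrt{2n_j}\,h(\theta,\tau)<\tfrac{\sqrt2}4,
\]
which is absurd. So each $A_l$ is countable and $\pi(A)=0$. This proves the first claim, and with it the necessity in the second.

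For sufficiency, let $\Theta=\{0,1\}^{\mathbb N}$, and let the $\theta_j$, $j\ge1$, be independent Bernoulli variables with parameters $p_j:=a_{4^j}/2$ under $\pi$. By Cauchy condensation $\sum_jp_j=+\infty$, so $\pi$ is nonatomic. An observation is a sequence of independent Bernoulli variables with parameters $\theta_j2^{-j}$, which takes values in the countable set of finitely supported sequences. The posterior is a product measure, and its $j$-th factor depends only on whether a success has been seen in position $j$. Two samples can disagree on this only if $\theta_j=1$, and then with probability at most $2s_je^{-s_j}$, where $s_j:=n2^{-j}$. Hence
\[
\int\Delta_n\,\ud\pi\le2\sum_jp_js_je^{-s_j}.
\]
The terms with $4^j\ge n$ contribute $O(a_n)$, because there $p_j\le a_n$ and $\sum_js_je^{-s_j}$ is bounded in $n$. The remaining $O(\log n)$ terms have $s_j>\sqrt n$ and contribute $O(1/n)$.
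\end{proof}

In particular, the rates of Remark \ref{rem:scale} with $0<\delta\le1$ are attainable in prior mean, although they never hold pointwise on a set of non-atoms of positive prior mass.

\subsection{Application to Bayesian consistency}\label{sect:consistency}

We return to the method of \cite[Section 3.5]{DM}. Given a (pseudo)distance $D$ between probability measures on $\X$ and a modulus of continuity $w$, it calls for an estimate
\begin{equation}\label{eq:cont}
\tv\big(\pi_n^*(\cdot\,|\,\emp),\pi_n^*(\cdot\,|\,\nu_\theta)\big)\le L_n\,w\big(D(\emp,\nu_\theta)\big)\qquad\text{whenever }D(\emp,\nu_\theta)\le\epsilon_n .
\end{equation}
The resulting bound on the distance of the posterior from $\delta_\theta$ contains the term
\[
b_n(\theta):=L_n\,\E_\theta\,w\big(D(\emp,\nu_\theta)\big)+\Prob_\theta\big(D(\emp,\nu_\theta)>\epsilon_n\big).
\]
Since $b_n(\theta)\ge\Gamma_n(\theta)\ge\frac12\Delta_n(\theta)$, Theorems \ref{thm:main} and \ref{thm:exp}, together with Jensen's inequality, give the following

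\begin{corollary}
Let $A\in\T$ contain no atoms of $\pi$. Suppose that \eqref{eq:cont} holds for all $n$ and all $\theta\in A$, where $L_n$, $\epsilon_n$, $w$ and $D$ may depend on $\theta$.
\begin{enumerate}
\item[(i)] If $a$ is a rate with $S(a)<+\infty$, then $\limsup_nb_n(\theta)/a_n=+\infty$ for $\pi$-a.e.\ $\theta\in A$.
\item[(ii)] In the models {\rm(E1)} and {\rm(E2)}, $\limsup_nb_n(\theta)\ge c/2$ for $\pi$-a.e.\ $\theta\in A$. At such a $\theta$, suppose that $w(r)=r^\alpha$ with $\alpha\in(0,1]$, that $\E_\theta D(\emp,\nu_\theta)=O(n^{-1/2})$ and that $\Prob_\theta(D(\emp,\nu_\theta)>\epsilon_n)\to0$. Then $\limsup_nn^{-\alpha/2}L_n>0$.
\end{enumerate}
\end{corollary}

The order $n^{\alpha/2}$ in (ii) is attained. For the model $N(\theta,1)$ with a standard normal prior, and with $D$ the distance between the means, \eqref{eq:cont} holds with $w(r)=r^\alpha$ and $L_n=n^{\alpha/2}$.

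Thus, at almost every parameter of a nonatomic prior, no sharpening of the total variation estimate of \cite{DM} can make this method yield a polynomial rate. In the two exponential models its bound does not even tend to zero. Our lower bounds do not apply to the Wasserstein distances used in \cite{DFM,DFG}, which take into account how far the posterior mass moves.

\end{document}
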